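\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tG}{\tilde G}

\begin{document}

\title{Local Regret of Adagrad in Online Meta-Learning:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online meta-learning, an agent meets tasks in sequence and maintains an
initialization from which it adapts to each of them. The main theorem of
Nazari and Khorram (2021) bounds the dynamic local regret of a time-smoothed,
coordinate-wise \textsc{Adagrad} method in this setting. That theorem cannot
be proved as stated, because it is false: we give a noiseless one-dimensional
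instance with regret above $T/3$ where the stated bound is
$\mathcal O(\ln^2T)$. We then prove two corrected versions. The first keeps
the algorithm and the regret, and restores a factor lost in the original
proof. The second keeps every assumption and constant, and evaluates the
averaged gradients at the current iterate, in both the algorithm and the
regret. Its proof rests on one Cauchy--Schwarz inequality and one summation by
parts. It also gives a bound in expectation, improves the dependence on the
failure probability from $\delta^{-2}$ to $\delta^{-1}$, and yields bounded
regret for windows of length $\Theta(T)$.
\end{abstract}

\section{Introduction}
Experience with earlier tasks can shorten the training needed for a new one.
Gradient-based \textit{meta-learning} stores this experience in a shared
initialization \cite{maml}, and its online form updates the initialization as
tasks arrive \cite{finn}. For nonconvex losses, performance is measured by the
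gradients of recent losses, averaged over a window. The \textit{local regret}
of \cite{hazan} evaluates all these gradients at the current iterate, and
\cite{zhuang} bounded it for online meta-learning with a scalar adaptive
stepsize. The \textit{dynamic local regret} of \cite{aydore} evaluates each
gradient at the iterate of its own round. Nazari and Khorram
\cite[Theorem~1]{nk} state a bound on the latter for coordinate-wise
\textsc{Adagrad} \cite{duchi}.

The analysis of \textsc{Adagrad} has two difficulties: the stepsize is
correlated with the stochastic gradient, and a random denominator has to be
removed at the end. The argument of \cite{ward}, followed in \cite{zhuang,nk},
introduces a surrogate denominator, splits a difference of reciprocals into two
terms, and applies a separately tuned Young inequality to each. It removes the
denominator by intersecting two events obtained from Markov's inequality. The
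simplified proof in \cite{defossez} retains the splitting, and removes the
denominator by assuming almost surely bounded stochastic gradients, which we
may not assume. Weaker noise conditions are treated with an auxiliary
potential in \cite{wang}. For a scalar stepsize, \cite{jin} uses stopping times
to bound the expected squared gradients, and hence obtains a $\delta^{-1}$
dependence. The shortest argument we know divides the descent inequality by
the stepsize and sums by parts; see \cite{kavis} and, for bounded objectives,
\cite[Section~4.2]{liu}. As \cite[Remark~4.5]{liu} points out, it does not apply
to coordinate-wise stepsizes.

In this paper, we first show that the theorem of \cite{nk} is false
(Theorem~\ref{thm:false}), so that either its bound or its notion of regret has
to change. We prove a version of each kind (Theorems~\ref{thm:delayed}
and~\ref{thm:main}). The second is our main result, and its proof shortens
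both steps described above. For the correlation, we keep the surrogate of
\cite{ward} but compare the denominators themselves, not their reciprocals. A
single Cauchy--Schwarz inequality then suffices. For the random denominator, we
bound all coordinates of the surrogate by one increasing scalar that is known
before the round's samples are drawn. This makes summation by parts available
for coordinate-wise stepsizes, with no exceptional events, potentials or
stopping times. The way we condition on the resulting tail sums is borrowed
from classical martingale inequalities \cite{garsia}. No result from the cited
works is assumed in our proofs.

\medskip\noindent\textbf{Outline.}
Sections~\ref{sec:pre} and~\ref{sec:alg} fix the setting and the algorithm.
Section~\ref{sec:exp} contains the counterexample and the corrected theorems,
and Section~\ref{sec:prob} deduces the guarantee for a single run.
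Section~\ref{sec:con} concludes. All proofs are in the supplementary material.

\subsection{Notation}
Squares, square roots and quotients of vectors are taken coordinate by
coordinate, $\|\cdot\|$ is the Euclidean norm, and $u_{t,i}$ is coordinate $i$
of $u_t\in\R^d$. We write $\E_t$ for expectation conditional on everything
determined before the samples of round $t$ are drawn, including the iterate
$x_t$ and the loss $\ell_t$. Losses and stochastic gradients with index
$t\le0$ are zero.

\section{Preliminaries}\label{sec:pre}
\subsection{Online Meta-Learning Framework}
Task $t$ consists of training data $\mathcal D_t^{tr}$ and test data
$\mathcal D_t^{ts}$. Let $\ell(x,\mathcal D)$ be the mean loss of $x\in\R^d$ on
the data $\mathcal D$. The inner level takes one gradient step with stepsize
$\theta\ge0$, so the outer level faces the loss
\[
\ell_t(x)\triangleq
\ell\big(x-\theta\nabla\ell(x,\mathcal D_t^{tr}),\,\mathcal D_t^{ts}\big).
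\]
For a window length $w\ge1$ and $\alpha\in(0,1]$, put
\[
W\triangleq\sum_{r=0}^{w-1}\alpha^r,\qquad
c_r\triangleq\frac{\alpha^r}{W}\quad(0\le r<w),\qquad
F_t\triangleq\sum_{r=0}^{w-1}c_r\ell_{t-r}.
\]

\subsection{Two Notions of Local Regret}
Given iterates $x_1,\dots,x_T$, the regret is
\[
Z\triangleq\sum_{t=1}^T\|G_t\|^2,\qquad
G_t\triangleq\sum_{r=0}^{w-1}c_r\nabla\ell_{t-r}(y_{t,r}),
\]
where the points $y_{t,r}$ follow one of two rules.
\begin{itemize}
\item \textit{Delayed rule:} $y_{t,r}=x_{t-r}$. Then $G_t$ is the vector
written $\nabla S_{t,w,\alpha}(x_t)$ in \cite{aydore,nk}, and $Z$ is the dynamic
local regret.
\item \textit{Current rule:} $y_{t,r}=x_t$. Then $G_t=\nabla F_t(x_t)$, and for
$\alpha=1$ the sum $Z$ is the local regret of \cite{hazan,zhuang}.
\end{itemize}

\section{Algorithm}\label{sec:alg}
Under the delayed rule, Algorithm~\ref{alg} is the method \textsc{Dts-Ag} of
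\cite{nk} with its \textsc{Adagrad} parameters $\beta_1=0$, $\beta_2=1$ and
$\eta_{t+1}=\eta$. Both rules draw $w$ fresh samples per round.

\begin{algorithm}[h]
\caption{Time-Smoothed \textsc{Adagrad}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_1\in\R^d$, $\eta>0$, $\epsilon>0$, $w$, $\alpha$,
and a rule for $y_{t,r}$. Set $b_0=(\sqrt\epsilon,\dots,\sqrt\epsilon)$.
\FOR{$t=1,\dots,T$}
\STATE Draw samples $\xi_{t,t-r}$ and form
$\tG_t=\sum_{r=0}^{w-1}c_r\,g_{t-r}(y_{t,r},\xi_{t,t-r})$.
\STATE $b_t=\sqrt{b_{t-1}^2+\tG_t^2}$,\quad $u_t=\tG_t/b_t$,\quad
$x_{t+1}=x_t-\eta u_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $g_j$ is a stochastic gradient oracle for $\ell_j$. We impose the
conditions of \cite{nk} on its errors
$e_{t,r}\triangleq g_{t-r}(y_{t,r},\xi_{t,t-r})-\nabla\ell_{t-r}(y_{t,r})$.

\begin{assum}\label{a1}
$\E_t[e_{t,r}]=0$, and $\E_t\langle e_{t,r},e_{t,r'}\rangle=0$ for $r\ne r'$.
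\end{assum}
\begin{assum}\label{a2}
$\E_t\|e_{t,r}\|^2\le\sigma^2$.
\end{assum}

\section{Convergence Analysis in Expectation}\label{sec:exp}
The condition on the loss is also that of \cite{nk}.

\begin{assum}\label{a3}
There are $D,L,\gamma,H>0$ such that each $\ell(\cdot,\mathcal D)$ is twice
differentiable, bounded by $D$ in absolute value and $L$-Lipschitz, with a
$\gamma$-Lipschitz gradient and an $H$-Lipschitz Hessian.
\end{assum}

Two routine lemmas transfer the assumptions to $\ell_t$ and to the window
averages. The first is from \cite{zhuang}, and the second adapts estimates of
\cite{zhuang,aydore}.

\begin{lem}\label{lem:reg}
Under Assumption~\ref{a3}, $|\ell_t|\le D$,
$\|\nabla\ell_t\|\le L'\triangleq(1+\theta\gamma)L$, and $\nabla\ell_t$ is
Lipschitz with constant $\gamma'\triangleq\theta LH+(1+\theta\gamma)^2\gamma$.
\end{lem}

\begin{lem}\label{lem:win}
Under Assumptions~\ref{a1}--\ref{a3} and either rule,
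\begin{enumerate}
\item[(a)] $\|G_t\|\le L'$, $\E_t[\tG_t]=G_t$ and
$\E_t\|\tG_t-G_t\|^2\le\zeta\triangleq\sigma^2/W$;
\item[(b)] $|F_t|\le Dt/W$ and $|F_t-F_{t-1}|\le2D/W$.
\end{enumerate}
\end{lem}

The constants of \cite[Theorem~1]{nk} are
\[
\varpi_1\triangleq\frac{4DT}{W\eta},\quad
\varpi_2\triangleq\frac{\eta\gamma'+4\sqrt\zeta}{2},\quad
\Lambda\triangleq d\ln\Big(1+\frac{2(\zeta+L'^2)T}{d\epsilon}\Big),\quad
C\triangleq\varpi_1+\varpi_2\Lambda,
\]
and its assertion is the following.

\begin{claim}[Nazari and Khorram]
Under Assumptions~\ref{a1}--\ref{a3} and the delayed rule with
$\alpha\to1^-$, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
Z\le\frac{4C\sqrt\epsilon}{\delta}+\frac{8C\sqrt{\zeta T}}{\delta^{3/2}}
+\frac{48C^2}{\delta^2}.
\end{equation}
\end{claim}

The printed statement has $\E[Z]$ on the left together with the probability
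qualifier, while its proof concerns $Z$. Our counterexample refutes both
readings, and our corrections cover both.

\begin{thm}[Counterexample]\label{thm:false}
Let $d=1$, $1\le w\le T$, $\theta\ge0$ and $\eta,\epsilon>0$. For each
$\alpha\in(0,1]$ there is a fixed sequence of tasks, satisfying
Assumption~\ref{a3} with $D=L=\gamma=H=1$, on which Algorithm~\ref{alg} with
exact gradients and the delayed rule has $Z>T/3$. One sequence serves for all
$\alpha$ sufficiently close to $1$.
\end{thm}

Exact gradients satisfy Assumptions~\ref{a1} and~\ref{a2} for every $\sigma$.
With $w=T$, $\alpha\to1^-$ and the other parameters fixed, the right side of
\eqref{eq:claim} is $\mathcal O(\ln^2T)$. Hence the Claim fails for large $T$.
The construction works against every deterministic learner. It therefore also
excludes logarithmic dynamic local regret for the \textsc{Adam} variant in
\cite{nk}, and it contradicts the $\mathcal O(T/W)$ bound of
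\cite[Theorem~3.4]{aydore}.

A factor $W$ is lost in the last step of the proof in \cite{nk}. Until then,
the place of $\varpi_1$ is held by
\[
\nu=\frac{DT}{W\eta}\Big(\frac{2(1-\alpha^w)}{1-\alpha}+1+\alpha^{w-1}
+\frac{(1-\alpha^{w-1})(1+\alpha)}{1-\alpha}\Big),
\]
which is said to be at most $\varpi_1$ as $\alpha\to1^-$. But the bracket equals
$4W$, so $\nu=W\varpi_1$. Our first correction restores this factor.

\begin{thm}[Delayed rule]\label{thm:delayed}
Under Assumption~\ref{a3}, every sequence of iterates satisfies
\[
Z\le K\sqrt\epsilon+K^2,\qquad K\triangleq2\sqrt{D\gamma'T\Lambda}.
\]
In particular, \eqref{eq:claim} holds surely when $C$ is replaced by
$\hat C\triangleq W\varpi_1+\varpi_2\Lambda$. If $W\le32$, it holds surely with
$C$ itself.
\end{thm}

This version uses nothing about the algorithm, and its bound is at least linear
in $T$, as Theorem~\ref{thm:false} requires. To retain the constant $C$ for all
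windows, we pass to the current rule. The following scalar inequality handles
the correlation between $\tG_t$ and $b_t$.

\begin{lem}\label{lem:key}
Let $X$ be a real random variable with mean $m$ and variance at most $\zeta$,
and let $\beta>0$. Put $u=X/\sqrt{\beta^2+X^2}$ and
$a=\sqrt{\beta^2+m^2+\zeta}$. Then
\[
m^2/(2a)\le\E\big[mu+\sqrt\zeta\,u^2\big].
\]
\end{lem}

\begin{thm}[Current rule]\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, for all $T,w\ge1$, $\alpha\in(0,1]$ and
$\eta,\epsilon>0$, Algorithm~\ref{alg} with the current rule satisfies
\[
\E[Z]\le2C\sqrt{\epsilon+\zeta T}+8C^2.
\]
\end{thm}

This is smaller than the right side of \eqref{eq:claim} for every
$\delta\in(0,1)$, and the tasks may change arbitrarily between rounds. For long
windows, substituting the value of $C$ gives $\mathcal O(\ln^2T)$. The same
proof does better, and improves on the rate $\mathcal O(\ln T)$ sought in
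\cite[Corollary~1]{nk}.

\begin{cor}\label{cor:const}
In the setting of Theorem~\ref{thm:main}, let $W=\Omega(T)$, as is the case for
$w\in\Theta(T)$ and $\alpha\to1^-$, and fix the other parameters. Then
$\E[Z]=\mathcal O(1)$.
\end{cor}

\section{Convergence Analysis in Probability}\label{sec:prob}
Since Theorem~\ref{thm:main} bounds the expectation of the regret itself,
Markov's inequality immediately gives a guarantee for a single run.

\begin{cor}\label{cor:prob}
In the setting of Theorem~\ref{thm:main}, for each $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
Z\le\frac{2C\sqrt\epsilon+2C\sqrt{\zeta T}+8C^2}{\delta}.
\]
In particular, \eqref{eq:claim} holds with probability at least $1-\delta$.
\end{cor}

\section{Conclusion}\label{sec:con}
The \textsc{Adagrad} bound of \cite{nk} fails for dynamic local regret. It
becomes true, but at least linear in $T$, once a factor $W$ is restored. When
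the gradients are evaluated at the current iterate, it holds with its original
constants and has a short proof. We have not attempted to correct the
\textsc{Adam} and sub-Gaussian statements of \cite{nk}.

\newpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

We use two elementary facts. If $\nabla f$ is $\gamma'$-Lipschitz, integration
along a segment gives
\begin{equation}\label{eq:smooth}
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac{\gamma'}2\|h\|^2.
\end{equation}
For $z,p,q\ge0$,
\begin{equation}\label{eq:quad}
z^2\le p^2+qz\quad\Longrightarrow\quad z\le p+q,
\end{equation}
because $z>p+q$ would give $z(z-q)>p^2$.

\subsection*{Details of Section~\ref{sec:exp}}

\subsubsection*{PROOF OF LEMMA~\ref{lem:reg}}
\begin{proof}
Write $\ell_t=\phi\circ U$, where $\phi=\ell(\cdot,\mathcal D_t^{ts})$ and
$U(x)=x-\theta\nabla\ell(x,\mathcal D_t^{tr})$. Then $|\ell_t|\le D$ and
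\[
\nabla\ell_t(x)=\big(I-\theta\nabla^2\ell(x,\mathcal D_t^{tr})\big)\,
\nabla\phi(U(x)).
\]
The first factor has operator norm at most $1+\theta\gamma$ and is
$\theta H$-Lipschitz. The second has norm at most $L$ and is
$\gamma(1+\theta\gamma)$-Lipschitz. So the product has norm at most $L'$ and is
$\gamma'$-Lipschitz.
\end{proof}

\subsubsection*{PROOF OF LEMMA~\ref{lem:win}}
\begin{proof}
The weights $c_r$ are nonincreasing and sum to $1$, with $c_0=1/W$. Thus
$\|G_t\|\le L'$, and $\tG_t-G_t=\sum_rc_re_{t,r}$ has conditional mean zero and
conditional second moment at most $\sigma^2\sum_rc_r^2\le\sigma^2/W$. This
proves (a).

For (b), $F_t$ has at most $t$ nonzero terms, each bounded by $D/W$. Setting
$c_w=0$, we have
\[
F_t-F_{t-1}=c_0\ell_t-\sum_{r=1}^w(c_{r-1}-c_r)\ell_{t-r},
\]
and the absolute values of these coefficients sum to $2/W$.
\end{proof}

\subsubsection*{PROOF OF THEOREM~\ref{thm:false}}
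\begin{proof}
Let the loss of $x$ on a data point $p$ be $\sin(x-p)$, and let the training and
test data of task $t$ both be a single point $p_t$. Then $\ell_t(x)=h(x-p_t)$
with $h(y)=\sin(y-\theta\cos y)$. By the intermediate value theorem there is
$y_*\in[0,\pi/2]$ with $y_*=\theta\cos y_*$, and
$h'(y_*)=1+\theta\sin y_*\ge1$.

With exact gradients, $x_t$ is determined by $p_1,\dots,p_{t-1}$. We may
therefore define $p_t=x_t-y_*$ recursively, before the algorithm is run. Then
$\ell_t'(x_t)\ge1$ for all $t\ge1$. Since the weights are nonincreasing,
\[
G_t\ge\sum_{r<\min(t,w)}c_r\ge\frac{\min(t,w)}w\ge\frac tT,
\qquad\text{so}\qquad Z\ge\sum_{t=1}^T\frac{t^2}{T^2}>\frac T3.
\]
For fixed tasks, $Z$ is continuous in $\alpha$. Hence the tasks built for
$\alpha=1$ also serve for all nearby $\alpha$.
\end{proof}

\subsubsection*{PROOF OF THEOREM~\ref{thm:delayed}}
\begin{proof}
Taking $f=\ell_t$ and $h=-\nabla\ell_t(x)/\gamma'$ in \eqref{eq:smooth} gives
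$\|\nabla\ell_t\|^2\le4D\gamma'$. So $Z\le4D\gamma'T$, and also $Z\le L'^2T$.
The second bound and Bernoulli's inequality give
$\Lambda\ge\ln(1+Z/\epsilon)\ge Z/(\epsilon+Z)$. The first then gives
\[
K^2\ge Z\Lambda\ge Z^2/(\epsilon+Z),
\]
and \eqref{eq:quad} yields $Z\le K\sqrt\epsilon+K^2$. Finally,
$(p+q)^2\ge4pq$ and $\varpi_2\ge\eta\gamma'/2$ show that $\hat C^2\ge2K^2$ and
$C^2\ge2K^2/W$. Thus $K\le\hat C$ always, and $K\le4C$ when $W\le32$.
\end{proof}

\subsubsection*{PROOF OF LEMMA~\ref{lem:key}}
\begin{proof}
The numbers $b=\sqrt{\beta^2+X^2}$ and $a$ are the lengths of the vectors
$(\beta,X,0)$ and $(\beta,m,\sqrt\zeta)$. By the triangle inequality,
$\E[(b-a)^2]\le\E[(X-m)^2]+\zeta\le2\zeta$. Since $m=\E[bu]$, the
Cauchy--Schwarz inequality gives
\[
m^2-2am\,\E[u]\le(m-a\,\E[u])^2=\big(\E[(b-a)u]\big)^2\le2\zeta\,\E[u^2].
\]
Divide by $2a$ and use $a\ge\sqrt\zeta$.
\end{proof}

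\subsubsection*{PROOF OF THEOREM~\ref{thm:main}}
\begin{proof}
Put $A_0=0$ and, for $1\le t\le T$,
\[
A_t\triangleq\Big(\epsilon+\zeta+\sum_{j<t}\|\tG_j\|^2
+\sum_{j\le t}\|G_j\|^2\Big)^{1/2},\qquad
Y_t\triangleq\frac{F_t(x_t)-F_t(x_{t+1})}{\eta}+\varpi_2\|u_t\|^2.
\]
The sequence $A_t$ is nondecreasing, and $A_t$ is known before the samples of
round $t$ are drawn. Lemma~\ref{lem:win}(a) gives
$\E_t\|\tG_t\|^2\le\|G_t\|^2+\zeta$, so
\begin{equation}\label{eq:M}
\E[A_T^2]\le M\triangleq\epsilon+\zeta T+2\E[Z].
\end{equation}
As $Z$ and the $Y_t$ are bounded, all expectations below are finite.

\smallskip\noindent\textit{One round.}
Apply Lemma~\ref{lem:key} under $\E_t$ to each coordinate, with $X=\tG_{t,i}$
and $\beta=b_{t-1,i}$. In each case $a\le A_t$. Summing over $i$, we get
\begin{equation}\label{eq:one}
\frac{\|G_t\|^2}{2A_t}
\le\E_t\big[\langle G_t,u_t\rangle+\sqrt\zeta\,\|u_t\|^2\big]\le\E_t[Y_t].
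\end{equation}
The second inequality follows from \eqref{eq:smooth} with $f=F_t$ and
$h=-\eta u_t$. This is the only use of the current rule $G_t=\nabla F_t(x_t)$.

\smallskip\noindent\textit{Tail sums.}
Fix $1\le s\le T$. By Lemma~\ref{lem:win}(b),
\[
\sum_{t=s}^T\big(F_t(x_t)-F_t(x_{t+1})\big)
=F_s(x_s)-F_T(x_{T+1})+\sum_{t=s+1}^T(F_t-F_{t-1})(x_t)\le\frac{4DT}{W}.
\]
Next, $u_{t,i}^2=1-b_{t-1,i}^2/b_{t,i}^2\le\ln(b_{t,i}^2/b_{t-1,i}^2)$. We
telescope over $t\ge s$, use $b_{s-1,i}^2\ge\epsilon$, and sum over $i$ using
the concavity of the logarithm. Together with the previous display, this gives
\begin{equation}\label{eq:tail}
\sum_{t=s}^TY_t\le R_s\triangleq\varpi_1+\varpi_2\,d
\ln\Big(1+\frac1{d\epsilon}\sum_{t=s}^T\|\tG_t\|^2\Big).
\end{equation}
Since $\E_s\|\tG_t\|^2\le L'^2+\zeta$ for $t\ge s$, Jensen's inequality gives
$\E_s[R_s]\le C$.

\smallskip\noindent\textit{Summation by parts.}
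Multiply \eqref{eq:one} by $2A_t$, sum over $t$, and write
$A_t=\sum_{s=1}^t(A_s-A_{s-1})$. By \eqref{eq:tail},
\begin{equation}\label{eq:abel}
\E[Z]\le2\,\E\sum_{t=1}^TA_tY_t
=2\,\E\sum_{s=1}^T(A_s-A_{s-1})\sum_{t=s}^TY_t
\le2\,\E\sum_{s=1}^T(A_s-A_{s-1})R_s.
\end{equation}
Each increment $A_s-A_{s-1}$ is nonnegative and known before the samples of
round $s$, so we may replace $R_s$ by $\E_s[R_s]\le C$. With \eqref{eq:M}, this
gives $\E[Z]\le2C\,\E[A_T]\le2C\sqrt M$, that is,
\[
(\E[Z])^2\le4C^2(\epsilon+\zeta T)+8C^2\,\E[Z].
\]
Now apply \eqref{eq:quad}.
\end{proof}

\subsubsection*{PROOF OF COROLLARY~\ref{cor:const}}
\begin{proof}
Let $V=\sum_{t=1}^T\|\tG_t\|^2$, so that $\E[V]\le M$. Since
$\ln(1+y)\le4\ln(1+y^{1/4})\le4y^{1/4}$ for $y\ge0$, every $R_s$ is at most
$\varpi_1+4d\varpi_2(V/\epsilon)^{1/4}$. Insert this in \eqref{eq:abel}. By
\eqref{eq:M} and the Cauchy--Schwarz and Jensen inequalities,
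\[
\E[Z]\le2\sqrt M\,\big(\varpi_1+4d\varpi_2(M/\epsilon)^{1/4}\big).
\]
When $W=\Omega(T)$, the quantities $\varpi_1$, $\varpi_2$ and $\zeta T$ are
bounded. Hence $\E[Z]\le c\,(1+\E[Z])^{3/4}$ with $c$ independent of $T$, which
forces $\E[Z]=\mathcal O(1)$.
\end{proof}

\end{document}
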